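# The number of locally optimal switching points for two-step descriptor systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how far necessary optimality conditions can narrow down the unknown switching point of a two-step linear time-invariant descriptor system. Both steps are assumed to be controllable and of index at most one, the cost is convex quadratic, and each fixed switching point gives a unique optimal process. Suppose that the two Hamiltonian matrices are diagonalizable, with real nonzero eigenvalues among $\pm\lambda_1,\dots,\pm\lambda_k$. We prove that the largest possible number of locally optimal switching points in dimension $n$ is $n^{(1+o(1))k}$ whenever $k=o(\log n)$. The upper bound uses only the first-order condition, so in the worst case no local condition of higher order improves its exponent. If $k$ is unrestricted, there can be $n^{(1/4-o(1))\log_2 n}$ such points. The examples have diagonal dynamics.

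**Keywords:** two-step descriptor systems; unknown switching point; necessary optimality conditions; exponential sums; parametric shortest paths

**Mathematics Subject Classification:** 34A09, 34A38, 49K15, 49N10

## 1. Introduction

A process that runs in two stages, such as a circuit whose connections are changed once, can be modelled by a two-step descriptor system

$$E_i\dot x_i=A_ix_i+B_iu_i,\qquad t\in[t_{i-1},t_i],\quad i=1,2,$$

where the matrices $E_i\in\mathbb R^{n\times n}$ may be singular. When the switching point $t_1$ can be chosen, necessary optimality conditions reduce the interval $(t_0,t_2)$ to a list of candidates. We ask how short this list can be made.

For fixed $t_1$, second-order conditions were given by Ismailov and Mansimov [6] when $E_i=I$, and by Wang, Liu and Wang [13] for descriptor systems. Section 5 of [13] turns to an unknown switching point and observes that the second-order conditions obtained there do not cover this case. For ordinary switched systems, derivatives of the cost with respect to the switching points are available [3,14], and it is well known that the cost need not be convex in these variables.

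Oscillating dynamics can produce arbitrarily many local minima (Remark 2.1), just as they produce many switchings in time-optimal control [2]. With real eigenvalues one expects few. For instance, a time-optimal scalar control of a controllable linear system then switches at most $n-1$ times [10]. We know of no earlier estimate of the number of locally optimal switching points in this situation.

We show that this number can be superpolynomial in $n$, and we find its exponent when there are few distinct eigenvalues. Let $\mathcal L(n,k)$ be its maximum over the convex linear-quadratic problems of Section 2, whose Hamiltonian matrices are diagonalizable with at most $k$ pairs of real nonzero eigenvalues. Theorem 4.2 gives

$$\mathcal L(n,k)=n^{(1+o(1))k}\qquad\text{for }k=o(\log n).$$

A locally optimal point passes every local necessary condition, of any order. The lower bound therefore limits every extension of the local conditions of [13] to an unknown switching point. The matching upper bound already follows from first-order stationarity.

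The lower bound has two ingredients. The first represents a sum over the paths of a graph, up to a constant and an arbitrarily small error, as the value function of a convex two-step problem. It borrows the idea of reciprocal elements from constant-resistance networks [15].

The second ingredient is a graph whose shortest path changes many times as a parameter varies. Carstensen [1] proved that $n^{\Omega(\log n)}$ changes are possible; see also Mulmuley and Shah [8], Gajjar and Radhakrishnan [4], and, for the connection with algebraic computation, Hrubeš and Yehudayoff [5]. We follow their recursive scheme, but use two copies at each level where [4,8] use three. We also keep the integer slopes of the edge lengths close to the number of changes, which is what yields the sharp exponent $k$.

Section 2 states the problem. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 shows that, with a control parameter, the local minima can be worse than the optimum by an infinite factor. Section 6 concludes.

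## 2. Preliminaries

An asterisk denotes transposition, and logarithms are to base 2. We take $t_0=0$, $t_2=1$ and write $t_1=\tau\in(0,1)$. The first assumption is the setting of [13, Section 4], with controllability added.

**($\mathcal H_1$)** $E_i=\operatorname{diag}(S_i,0)$ with $S_i\in\mathbb R^{r_i\times r_i}$ nonsingular, the pair $(E_i,A_i)$ is regular, $E_iA_i=A_iE_i$, and the differential subsystem of each step is controllable.

Commutativity makes $A_i$ block diagonal, and regularity makes its second block invertible. Hence the last $n-r_i$ components of $x_i$ are linear functions of $u_i$. The vector $y_i$ of the first $r_i$ components satisfies the differential subsystem

$$\dot y_i=\hat A_iy_i+\hat B_iu_i.\tag{2.1}$$

Put $\zeta=(y_1(0),y_1(\tau),y_2(\tau),y_2(1))$, and let $v$ be a finite-dimensional control parameter. We consider the problem

$$\min\ J=\varphi(\zeta,v)+\sum_{i=1}^2\int_{t_{i-1}}^{t_i}f_i^0(x_i,u_i)\,dt,\qquad(\zeta,v)\in\mathcal A,\tag{2.2}$$

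over $\tau$, $v$ and square-integrable controls. The nonempty affine subspace $\mathcal A$ does not depend on $\tau$. It expresses the initial, matching and terminal conditions.

**($\mathcal H_2$)** The function $\varphi$ is a nonnegative convex polynomial of degree at most two. Each $f_i^0$ is a quadratic form bounded below by a positive multiple of $|u_i|^2$. For every fixed $\tau\in(0,1)$, problem (2.2) has exactly one solution.

Let $V(\tau)$ be the optimal cost for fixed $\tau$. After the algebraic variables are eliminated, we have $f_i^0=y_i^*Q_iy_i+2u_i^*C_iy_i+u_i^*R_iu_i$ with $R_i$ positive definite. An *extremal* satisfies (2.1) and

$$\dot\psi_i=-\hat A_i^*\psi_i+Q_iy_i+C_i^*u_i,\qquad \hat B_i^*\psi_i=C_iy_i+R_iu_i.\tag{2.3}$$

Eliminating $u_i$ gives a linear Hamiltonian system for $(y_i,\psi_i)$. We call its matrix the Hamiltonian matrix of step $i$.

**($\mathcal H_3$)** Both Hamiltonian matrices are diagonalizable, with eigenvalues among $\pm\lambda_1,\dots,\pm\lambda_k$. The distinct numbers $\lambda_j>0$ are called the *rates*.

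**Definition 2.1.** A switching point is *locally optimal* if it is a strict local minimizer of $V$ in $(0,1)$. We write $\mathcal L(n,k)$ for the largest number of such points among problems of dimension at most $n$ that satisfy ($\mathcal H_1$)–($\mathcal H_3$) with at most $k$ rates. We put $\mathcal L(n)=\max_k\mathcal L(n,k)$.

The optimal process at a locally optimal point is cheaper than every other admissible process with a nearby switching point. It thus satisfies every condition that is necessary for a weak or strong local minimum. This remains true if controls and parameters are confined to sufficiently large bounded sets, as in [13].

**Remark 2.1.** Some restriction on the spectrum is needed. Identify $\mathbb R^2$ with $\mathbb C$, take $\dot x=\mathrm i\omega x+u$ in the first step and $\dot x=u$ in the second, and minimize $\int_0^1|u|^2dt$ over continuous trajectories with $x(0)=x(1)=1$. Then $V(\tau)=2-2\cos\omega\tau$.

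The following notion describes the functions that we shall reproduce by $V$.

**Definition 2.2.** A *network* is a finite acyclic directed graph with a source and a sink. Each edge is labelled either by a real constant or by a function $e^{\mu\tau}$ with *exponent* $\mu>0$. Edges of the second kind are *active*, and their number is the *size* of the network. The *output* $f(\tau)$ is the sum, over all paths from source to sink, of the products of the labels. The output *alternates at $2M$ points* if there are $0<\tau_1<\dots<\tau_{2M}<1$ with $(-1)^{i-1}f(\tau_i)>0$ for all $i$.

**Lemma 2.1.** Replace the active labels of a network of size $N$ by variables $z_1,\dots,z_N$, and put $Z=\operatorname{diag}(z_l)$. The output can then be written as

$$f_0+q_{\rm out}^*Z(I-HZ)^{-1}q_{\rm in},\tag{2.4}$$

where $f_0$, $q_{\rm in}$, $q_{\rm out}$ and $H$ are constant, $H$ is strictly lower triangular for a suitable numbering of the edges, and $\|H\|<1$.

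*Proof.* Number the active edges so that their numbers increase along every path. Consider sums over paths that use only constant edges, an empty path contributing 1. Let $f_0$ be this sum from the source to the sink, $(q_{\rm in})_l$ the sum from the source to the tail of edge $l$, and $(q_{\rm out})_l$ the sum from the head of edge $l$ to the sink. Let $H_{l'l}$ be the sum from the head of $l$ to the tail of $l'$.

The paths with exactly $j\ge1$ active edges contribute $q_{\rm out}^*Z(HZ)^{j-1}q_{\rm in}$, which gives (2.4). For $D=\operatorname{diag}(\varepsilon^l)$, the expression is unchanged if $(H,q_{\rm in},q_{\rm out})$ is replaced by $(DHD^{-1},Dq_{\rm in},D^{-1}q_{\rm out})$. A small $\varepsilon>0$ gives the norm bound. ∎

## 3. Upper bound from the first-order condition

We use the classical fact that a nonzero real function $\sum_jP_j(\tau)e^{\mu_j\tau}$, with distinct real $\mu_j$ and nonzero polynomials $P_j$, has fewer than $\sum_j(\deg P_j+1)$ real zeros [9, Part V].

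**Theorem 3.1.** Under ($\mathcal H_1$)–($\mathcal H_3$), the function $V$ is analytic on $(0,1)$. Either it is constant, or $V'$ has fewer than $\min\{(1+8n/k)^k,25^n\}$ zeros. Consequently,

$$\mathcal L(n,k)\le\tfrac12(1+8n/k)^k,\qquad \mathcal L(n)\le\tfrac12\,25^n.$$

*Proof.* Put $d=2r_1+2r_2$. The pairs of extremals of the two steps form a space of dimension $d$. It has a basis whose $l$-th element is an eigenvector times $e^{\sigma_lt}$ in one step and zero in the other. For the pair with coordinate vector $c$, write

$$\zeta=X(\tau)c,\qquad(-\psi_1(0),\psi_1(\tau),-\psi_2(\tau),\psi_2(1))=Y(\tau)c.$$

The $l$-th columns of $X$ and $Y$ are affine functions of $e^{\sigma_l\tau}$.

Let $(\tilde y_i,\tilde u_i)$ be any solutions of (2.1), with endpoint vector $\tilde\zeta$. By (2.3),

$$\frac d{dt}(\psi_i^*\tilde y_i)=(Q_iy_i+C_i^*u_i)^*\tilde y_i+(C_iy_i+R_iu_i)^*\tilde u_i.$$

Thus the symmetric bilinear form of the integral cost, evaluated on these two processes, equals $\tilde\zeta^*Yc$. In particular, an extremal minimizes the integral cost among processes with the same endpoints.

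If $Xc=0$, the extremal has zero integral cost, so $u_i=0$ and $y_i=0$. Then (2.3) and controllability give $\psi_i=0$. Hence $X$ is invertible. The least integral cost with endpoint vector $\zeta$ is $\zeta^*\Pi\zeta$, where $\Pi=YX^{-1}$ is symmetric and positive semidefinite.

Now minimize over $v$. The admissible endpoint vectors have the form $\zeta=\zeta_0+T\eta$ with $T$ injective, and the endpoint cost becomes a convex function $\eta^*P\eta+2\ell^*\eta+c_0$. None of these data depends on $\tau$. By the uniqueness in ($\mathcal H_2$), the matrix $P+T^*\Pi T$ is positive definite. The optimum is therefore determined by the nonsingular system

$$\begin{pmatrix}X&-T\\T^*Y&P\end{pmatrix}\begin{pmatrix}c\\\eta\end{pmatrix}=\begin{pmatrix}\zeta_0\\-\ell\end{pmatrix},$$

and its cost is $V=\zeta_0^*Yc+\ell^*\eta+c_0$. It follows that $V=D_1/D_0$, where

$$D_0=\det\begin{pmatrix}X&-T\\T^*Y&P\end{pmatrix}\ne0,\qquad D_1=\det\begin{pmatrix}X&-T&\zeta_0\\T^*Y&P&-\ell\\-\zeta_0^*Y&-\ell^*&c_0\end{pmatrix}.$$

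The spectrum of a Hamiltonian matrix is symmetric about zero. So $\lambda_j$ and $-\lambda_j$ occur equally often among the $\sigma_l$, say $n_j$ times each, and $\sum_jn_j\le2n$. By linearity in the columns, $D_0$ and $D_1$ are linear combinations of the functions $\exp(\tau\sum_j\nu_j\lambda_j)$ with integers $|\nu_j|\le n_j$. Hence $D_1'D_0-D_1D_0'$ involves at most $\prod_j(4n_j+1)$ exponentials.

This product is at most $(1+8n/k)^k$ by the inequality of arithmetic and geometric means. It is at most $25^n$ because $4n_j+1\le5^{n_j}$. This bounds the number of zeros of $V'$. Finally, there is a further zero of $V'$ between any two consecutive strict local minimizers. ∎

**Remark 3.1.** If Jordan blocks and the eigenvalue zero are allowed, each of the $d\le4n$ columns acquires polynomial coefficients of degree less than $2n$. The same proof then gives the same bounds multiplied by $16n^2+1$.

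## 4. Lower bounds for the unknown switching point

We first construct small networks whose outputs change sign many times.

**Lemma 4.1.** Let $m\ge1$, let $b\ge2$ be even, and put $R=32mb$.

(i) There is a network of size at most $2^{m-2}R$ whose output alternates at $b^m$ points.

(ii) If $m=gk$ with positive integers $g,k$, the same output is produced by a network of size at most $k2^{m-2}R^{g+1}$ with at most $k$ distinct exponents.

*Proof.* We build a graph whose shortest path reads off the digits of a parameter $t$. Put

$$w=2mb,\qquad h_j=(4b)^{-j},\qquad\omega_j=R^{m-j},\qquad 0\le j\le m,$$

so that $R=16w$.

*Step 1. The blocks.* A block is a layered graph. The vertices of each layer are the *positions* $-w,\dots,w$, and the edge lengths are affine in $t$. We define a block $\mathcal B_j(\gamma,s)$ for $s=\pm1$ and for integers $\gamma$ with

$$|\gamma|\le\omega_j/(8w).\tag{4.1}$$

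The block $\mathcal B_0(\gamma,s)$ has two layers, joined by the *basic edges* $p\to p$ of length $\gamma pt$. For $j\ge1$, the block $\mathcal B_j(\gamma,s)$ is the concatenation of

1. the block $\mathcal B_{j-1}(\gamma+s\omega_j,+1)$;
2. the *digit edges of level $j$*, namely $p'\to p'+sd$ for $d\in\{0,\dots,b-1\}$ and $|p'+sd|\le w$, with length $h_j(\omega_jd^2/2-\gamma p'd)$;
3. the block $\mathcal B_{j-1}(-s\omega_j,-1)$.

Both sub-blocks satisfy (4.1), because $2\omega_j=\omega_{j-1}/(8w)$.

*Step 2. Shortest paths.* Fix digits $a=(a_1,\dots,a_m)\in\{0,\dots,b-1\}^m$, set $a_0=0$, and put

$$t=t(a)=\sum_{i=1}^ma_ih_i,\qquad\rho_j=\sum_{i>j}a_ih_i.$$

Then $\rho_0=t$, $0\le\rho_j<h_j/4$, and $\rho_{j-1}=a_jh_j+\rho_j<bh_j$.

Call a path through a block *faithful* if each of its digit edges of level $i$ has $d=a_i$. By induction, a faithful path through $\mathcal B_j(\gamma,s)$ that starts at $p$ ends at $p+sa_j$ and stays within distance $2jb$ of $p$. In particular, $\mathcal B_m(0,+1)$ contains exactly one faithful path that starts at $0$.

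We claim that there is a number $\kappa$, depending only on $a$ and the block $\mathcal B_j(\gamma,s)$, such that a path through this block starting at any position $p$ has length

$$\begin{cases}\text{exactly }\ \gamma p\rho_j+\kappa,&\text{if it is faithful},\\ \text{at least }\ \gamma p\rho_j+\kappa+h_j\omega_j/8,&\text{otherwise}.\end{cases}\tag{4.2}$$

For $j=0$ every path is faithful and $\kappa=0$. Let $j\ge1$, and write $h=h_j$, $\omega=\omega_j$. Consider a path that starts at $p$ and uses the edge $p'\to p'+sd$ of level $j$. By induction its length is $\Xi+\kappa_1+\kappa_2+\Theta$, where $\kappa_1,\kappa_2$ are the constants of the sub-blocks and

$$\Xi=(\gamma+s\omega)p\rho_{j-1}+h\Big(\frac{\omega d^2}2-\gamma p'd\Big)-s\omega(p'+sd)\rho_{j-1}.$$

Here $\Theta=0$ if both sub-paths are faithful. Otherwise $\Theta\ge h_{j-1}\omega_{j-1}/8=8bwh\omega$.

Substitute $d=a_j+\eta$ and $p'=p+a_{j-1}+\delta$. Using $\rho_{j-1}=a_jh+\rho_j$, we obtain

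$$\Xi=\gamma p\rho_j+\kappa_0+\Big[\frac{h\omega\eta^2}2-\omega\rho_j\eta-h\gamma p'\eta\Big]-\delta\,(s\omega\rho_{j-1}+h\gamma a_j),\tag{4.3}$$

where $\kappa_0$ does not depend on the path. Since $\eta$ is an integer and $|\gamma p'|\le\omega/8$, the bracket is at least

$$h\omega|\eta|\Big(\frac12-\frac14-\frac18\Big)=\frac{h\omega|\eta|}8.$$

If both sub-paths are faithful, then $\delta=\Theta=0$, and (4.2) holds with $\kappa=\kappa_0+\kappa_1+\kappa_2$. Otherwise we use $|\delta|\le3w$. The last term of (4.3) then has absolute value at most $3w\cdot2bh\omega$, while $\Theta-6bwh\omega\ge h\omega/8$. This proves the claim.

*Step 3. The network.* Take $\mathcal B_m(0,+1)$, with position $0$ of the first layer as source. Join the last layer to a sink by edges labelled 1. For $\beta>0$, label an edge of length $\ell(t)$ by $\exp(-\beta\ell(\tau-\frac12))$. Multiply the label of each digit edge of level $m$ by $(-1)^d$.

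By (4.2), the faithful path is the unique shortest path at $\tau=\frac12+t(a)$. For large $\beta$, the output at each of these $b^m$ points therefore has sign $(-1)^{a_m}$. The points lie in $[\frac12,\frac34)$ and are ordered lexicographically in $a$. Since $b$ is even, the signs alternate, starting with a plus.

Next multiply the label of every basic edge by $e^{\beta R^m\tau/2}$. Each path has exactly $2^m$ basic edges, so no sign changes. A basic edge now has a label $\mathrm{const}\cdot e^{\beta\nu\tau}$, where $\nu=R^m/2-\gamma p$ is an integer with $0<\nu<R^m$ by (4.1). Split it into a constant edge and an active edge. Digit edges have constant labels, so the size is $2^m(2w+1)\le2^{m-2}R$. This proves (i).

For (ii), write $\nu=\sum_{i=0}^{k-1}\nu_iR^{gi}$ with integers $0\le\nu_i<R^g$. Replace the active edge by a chain containing $\nu_i$ edges of exponent $\beta R^{gi}$ for each $i$. The chain has fewer than $kR^g$ edges. ∎

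We now pass from networks to control problems. Let $\Lambda,B_1,B_2$ be diagonal matrices with positive diagonal entries, and let $K$ be positive definite. Consider the following instance of Problem (I) of [13], in which the state is continuous at $\tau$:

$$\begin{cases}\min\ (x(\tau)-c)^*K^{-1}(x(\tau)-c)+\displaystyle\int_0^1|u|^2dt,\\ \dot x=\Lambda x+B_1u\ \text{ on }[0,\tau],\qquad\dot x=-\Lambda x+B_2u\ \text{ on }[\tau,1],\\ x(0)=x(1)=0.\end{cases}\tag{4.4}$$

It satisfies ($\mathcal H_1$) and ($\mathcal H_2$). Its Hamiltonian matrices split into triangular $2\times2$ blocks with eigenvalues $\pm\Lambda_{ll}$. Hence ($\mathcal H_3$) holds, and the rates are the distinct diagonal entries of $\Lambda$. To make both $E_i$ singular, append one state component with the algebraic equation $0=x_{\rm new}$. This changes neither $V$ nor the rates.

**Theorem 4.1.** Suppose that a network of size $N$, with exponents $\mu_1,\dots,\mu_N$, has an output that alternates at $2M$ points. Then some problem (4.4) of dimension $2N$, with rates $\mu_l/2$, has at least $M$ locally optimal switching points.

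*Proof.* Take $\Lambda=\frac12\operatorname{diag}(\mu_1,\dots,\mu_N,\mu_1,\dots,\mu_N)$. For a coordinate of rate $\mu/2$, the least energy needed to reach the value $\xi$ at time $\tau$ and return to zero at time 1 is $\xi^2/G_l(\tau)$, where

$$\frac1{G_l(\tau)}=\frac1{\alpha_l(e^{\mu\tau}-1)}+\frac1{\alpha_l'(e^{\mu(1-\tau)}-1)}.$$

The positive numbers $\alpha_l=(B_1)_{ll}^2/\mu$ and $\alpha'_l=(B_2)_{ll}^2/\mu$ can be chosen freely. Minimization over $x(\tau)$ gives

$$V(\tau)=c^*(K+G(\tau))^{-1}c,\qquad G=\operatorname{diag}(G_l).\tag{4.5}$$

Put $z_l=e^{\mu_l\tau}$ and $F_l=(1-\theta z_l)/(1+\theta z_l)$ for $\theta>0$. As $\theta\to0$,

$$\frac{1-F_l}{2\theta}=\frac{z_l}{1+\theta z_l}\longrightarrow z_l.$$

Replace each active label $z_l$ by $(1-F_l)/(2\theta)$. Fix $\theta$ so small that the new output $\tilde f$ has the original signs at $\tau_1,\dots,\tau_{2M}$. Each new label can be formed from constant edges and one edge labelled $F_l$. Lemma 2.1 therefore gives

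$$\tilde f=f_0+q_{\rm out}^*F(I-HF)^{-1}q_{\rm in},\qquad F=\operatorname{diag}(F_l),\quad\|H\|<1.$$

Define

$$O=\frac1{\sqrt2}\begin{pmatrix}I&I\\I&-I\end{pmatrix},\qquad S=O\begin{pmatrix}0&H\\H^*&0\end{pmatrix}O,\qquad\mathcal F=\begin{pmatrix}F&0\\0&-F\end{pmatrix}=O\begin{pmatrix}0&F\\F&0\end{pmatrix}O.$$

The matrix $S$ is symmetric with $\|S\|<1$, so $K_0=(I+S)^{-1}(I-S)$ is positive definite. Choose

$$K=K_0+\operatorname{diag}\big(\theta,\dots,\theta,\ \theta^{-1}e^{-\mu_1},\dots,\theta^{-1}e^{-\mu_N}\big),\qquad c=(I+S)^{-1}O\begin{pmatrix}q_{\rm in}\\q_{\rm out}\end{pmatrix}.$$

For $1\le l\le N$, choose $\alpha_l=\theta$, $\alpha'_{N+l}=\theta^{-1}e^{-\mu_l}$, and $\alpha_l'=\alpha_{N+l}=\Gamma$. As $\Gamma\to\infty$, for each $\tau\in(0,1)$,

$$K+G(\tau)\longrightarrow W:=K_0+\operatorname{diag}\big(\theta Z,(\theta Z)^{-1}\big)=K_0+(I-\mathcal F)(I+\mathcal F)^{-1}.$$

Direct multiplication shows that $(I+S)W(I+\mathcal F)=2(I-S\mathcal F)$. Since $I+\mathcal F=(I-S\mathcal F)+(I+S)\mathcal F$, it follows that

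$$W^{-1}=\tfrac12(I+S)+\tfrac12(I+S)\,\mathcal F(I-S\mathcal F)^{-1}(I+S).$$

Moreover,

$$O\,\mathcal F(I-S\mathcal F)^{-1}O=\begin{pmatrix}0&F(I-H^*F)^{-1}\\F(I-HF)^{-1}&0\end{pmatrix},$$

and the two off-diagonal blocks are transposes of each other. Therefore

$$\lim_{\Gamma\to\infty}V(\tau)=c^*W^{-1}c=\tfrac12c^*(I+S)c-f_0+\tilde f(\tau).$$

Fix $\Gamma$ so large that $V(\tau_i)<V(\tau_j)$ whenever $i$ is even and $j$ is odd. Then $V$ is nonconstant and $c\ne0$. By (4.5), $V<c^*K^{-1}c$ on $(0,1)$, and $V$ tends to this bound at both ends. Hence $V$ attains a minimum in each of the $M$ intervals $(\tau_1,\tau_3),(\tau_3,\tau_5),\dots,(\tau_{2M-1},1)$. These local minima are strict because $V$ is analytic. ∎

Combining the two constructions gives the main result.

**Theorem 4.2.** Let $n\ge4$ and $L=\log n$. For $1\le k\le L$,

$$\frac12\Big(n\,2^{-16\sqrt{L(k+\log L)}}\Big)^k\ \le\ \mathcal L(n,k)\ \le\ \frac12\Big(1+\frac{8n}k\Big)^k.\tag{4.6}$$

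In particular, $\mathcal L(n,k)=n^{(1+o(1))k}$ as $n\to\infty$ with $k=o(\log n)$. Furthermore,

$$n^{(1/4-o(1))\log n}\le\mathcal L(n)\le\tfrac12\,25^n.\tag{4.7}$$

The lower bounds are attained by problems (4.4), also with singular $E_1,E_2$.

*Proof.* The upper bounds are those of Theorem 3.1. For the lower bound in (4.6), put

$$\chi=k+\log L,\qquad\Delta=\sqrt{L\chi},\qquad g=\big\lceil\sqrt{L/\chi}\,\big\rceil,\qquad m=gk,\qquad b_0=\frac1{32m}\Big(\frac n{k2^m}\Big)^{1/(g+1)}.$$

Suppose that $b_0\ge2$, and choose an even $b\in(b_0/2,b_0]$. Lemma 4.1(ii) gives a network of size $N\le n/4$ with at most $k$ distinct exponents. As $2N+1\le n$, Theorem 4.1 yields

$$\mathcal L(n,k)\ge\tfrac12(b_0/2)^{gk}.$$

If $b_0<2$, this inequality still holds, because a scalar problem (4.4) with $c\ne0$ has at least one locally optimal point by (4.5).

We have $2\le\chi\le2L$ and $g\le L$. Hence $\log(64gk)\le6+2\log L\le4\chi$, and $g\chi\le\Delta+\chi\le(1+\sqrt2)\Delta$. Consequently,

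$$\begin{aligned}g\log(b_0/2)&=\frac g{g+1}(L-gk-\log k)-g\log(64gk)\\&\ge L-\frac Lg-2g\chi-4g\chi\ \ge\ L-16\Delta.\end{aligned}$$

This proves (4.6). If $k=o(L)$, then $\Delta=o(L)$, which gives the asymptotic formula.

For (4.7), let $n$ be large, put $m=\lfloor L/2\rfloor$, and let $b$ be the largest even integer not exceeding $n/(32m2^m)$. Then $b\ge\sqrt n/(32L)$, and the network of Lemma 4.1(i) has size at most $n/4$. Theorem 4.1 gives

$$\log\mathcal L(n)\ge m\log b-1\ge\Big(\frac L2-1\Big)\Big(\frac L2-\log(32L)\Big)-1=\Big(\frac14-o(1)\Big)L^2.\qquad∎$$

**Remark 4.1.** Problem (4.4) has only $O(n^2)$ real coefficients. For fixed $k\ge3$ and large $n$, the examples thus have far more local minima than coefficients.

**Remark 4.2.** Showing that the lower bound in (4.7) has the right form would have a major consequence: a bound $\mathcal L(n)\le2^{n^{o(1)}}$ implies that the permanent has no algebraic branching programs of polynomial size over $\mathbb R$. Such a program is a network labelled by constants and variables. The argument follows Koiran [7] and Tavenas [11].

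For $a\in\{0,1\}^m$ write $\nu(a)=\sum_{j=0}^{m-1}a_j2^j$, and consider

$$P_m=\sum_a(-1)^{a_0}4^{-\nu(a)^2}\prod_jX_j^{a_j}.$$

Since $4^{-\nu(a)^2}=\prod_{i,j}(1-a_ia_j+a_ia_j4^{-2^{i+j}})$, this family belongs to VNP over $\mathbb R$. By Valiant's theorem [12], $P_m$ is obtained from a permanent of order $m^{O(1)}$ by substituting constants and variables. Programs of polynomial size for the permanent would therefore give such programs for $P_m$.

Substitute $X_j=z^{2^j}$ with $z=16^{2^{m+1}\tau-1}$. At $z=16^\nu$, $0\le\nu<2^m$, the output has sign $(-1)^\nu$, because $2\sum_{j\ge1}4^{-j^2}<1$. Theorem 4.1 would then give $\mathcal L(m^{O(1)})\ge2^{m-1}$, contradicting the assumed bound.

## 5. The case of a control parameter

The local minima in Theorem 4.1 may have nearly equal costs. If the initial state contains a control parameter, as in the main problem of [13], a wrong local minimum can be worse than the optimum by an infinite factor.

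**Theorem 5.1.** Under the hypothesis of Theorem 4.1, there is a problem of dimension $2N+1$ that satisfies ($\mathcal H_1$)–($\mathcal H_3$), has diagonal dynamics with rates $\mu_l/2$, and has at least $2M-1$ locally optimal switching points. One of them has cost zero and all the others have positive cost.

*Proof.* Write the output $f$ in the form (2.4), with $z_l(\tau)=e^{\mu_l\tau}$. Choose zeros $s_i\in(\tau_i,\tau_{i+1})$ of $f$ for $1\le i\le2M-1$. Put $\Lambda=\frac12\operatorname{diag}(\mu_1,\dots,\mu_N)$, and take $E_i=I$ and

$$A_1=\operatorname{diag}(\Lambda,\Lambda,\mu_1/2),\qquad A_2=\operatorname{diag}(\Lambda,-\Lambda,-\mu_1/2),\qquad B_1=B_2=\varepsilon I,\quad\varepsilon>0.$$

The state is continuous at $\tau$, the final state is free, and $x(0)=(v,v,1)$ with $v\in\mathbb R^N$. Write $e^{-A_2}x(1)=(\xi_1,\xi_2,\xi_3)$. For $\eta>0$ let

$$J=|\xi_1-H\xi_2-q_{\rm in}|^2+(f_0+q_{\rm out}^*\xi_2)^2+\eta(\xi_3-z_1(s_1))^2+\int_0^1|u|^2dt.$$

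When $u=0$, we have $(\xi_1,\xi_2,\xi_3)=(v,Zv,z_1(\tau))$. Since $I-HZ$ is invertible, $J$ is strictly convex and coercive in $(u,v)$. Thus ($\mathcal H_2$) holds, and the other assumptions are checked as for (4.4).

Let $V_0(\tau)$ be the minimum over $v$ with $u=0$. Using $(I-HZ)v-q_{\rm in}$ as the variable, we find

$$V_0(\tau)=\frac{f(\tau)^2}{1+|q_{\rm out}^*Z(I-HZ)^{-1}|^2}+\eta\,(z_1(\tau)-z_1(s_1))^2.$$

This function vanishes only at $s_1$. Fix $\eta$ so small that $V_0(s_i)<\min\{V_0(\tau_i),V_0(\tau_{i+1})\}$ for every $i$.

A control $u$ changes the square root of the terminal cost by at most $C\varepsilon\|u\|_{L^2}$, where $C$ is independent of $\tau$, $v$ and $\varepsilon$. Hence

$$(1+C\varepsilon)^{-2}V_0\le V\le V_0.$$

Thus $V$ also vanishes only at $s_1$, and the strict inequalities above hold for $V$ when $\varepsilon$ is small. Each interval $(\tau_i,\tau_{i+1})$ then contains a local minimizer of $V$, which is strict by analyticity. ∎

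The networks used for Theorem 4.2 satisfy $2N+2\le n$. Its asymptotic lower bounds therefore also hold for these problems, with an algebraic equation appended if desired.

## 6. Conclusions

Under ($\mathcal H_1$)–($\mathcal H_3$) with a fixed number $k$ of rates, the first-order condition leaves $O(n^k)$ candidates for the switching point, unless the value function is constant. There are problems in which $n^{k-o(1)}$ of these candidates are locally optimal. Local necessary conditions of higher order can therefore shorten the worst-case list by at most a factor $n^{o(1)}$. When the number of rates is unrestricted, they cannot reduce it to polynomial length.

The gap in (4.7) remains open, and Remark 4.2 explains one obstacle to closing it. Our examples use about as many controls as states, and their coefficients have widely different magnitudes. We have not determined what happens for a single control, for well-scaled data, or, as regards the upper bound, for systems of higher index.
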